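\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Nsp}{NSP}

\title{A Short Proof of Two Hardness Criteria for Network Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Let $\mathbf A$ be a finite relation algebra with a normal representation $\mathfrak B$ on at least three points. Bodirsky and Kn\"auer proved that network satisfaction for $\mathbf A$ is NP-complete if $\mathfrak B$ has a non-trivial equivalence relation with finitely many classes, and also if $\mathfrak B$ has no non-trivial equivalence relation and some symmetric atom $a$ satisfies $a \not\subseteq a \circ a$. We give a short common proof. Apart from a case that is just graph colouring, both hypotheses provide a triangle-free graph in which some vertex has two neighbours, and a direct reduction from SAT needs nothing more.
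\end{abstract}

\section{Introduction}

Finite relation algebras are a common language for qualitative reasoning about time and space, and the basic task in this language is to decide whether a network of binary constraints has a solution. Hirsch~\cite{Hirsch} asked how the complexity of this \emph{network satisfaction problem} depends on the algebra. If the algebra has a \emph{normal representation}, then the problem is in NP and coincides with the constraint satisfaction problem of that representation.

Let $\mathbf A$ be a finite relation algebra with a normal representation $\mathfrak B$ such that $|B|>2$. The main result of Bodirsky and Kn\"auer~\cite[Theorems~23 and~29]{BK} is that each of the following conditions makes network satisfaction for $\mathbf A$ NP-complete:
\begin{itemize}
\item some relation of $\mathfrak B$ is a non-trivial equivalence relation with finitely many classes (Section~\ref{sect:fin});
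\item $\Aut(\mathfrak B)$ is primitive and some symmetric atom $a$ satisfies $a \not\subseteq a \circ a$ (Section~\ref{sect:prim}).
\end{itemize}
They treat the conditions separately. Both proofs pass from the polymorphisms of $\mathfrak B$ to a clone on a finite set, and then apply the cyclic term theorem~\cite{Cyclic} and the theory of minor-preserving maps~\cite{Wonderland}. The second proof also needs a lemma on walks and a canonicity lemma for polymorphisms.

More recently, gadget reductions were found for individual algebras with four atoms~\cite{FourAtoms}. The work closest to ours is by Bodirsky, Kone\v{c}n\'y, and Winkler~\cite[Lemma~3.1 and Propositions~3.2 and~A.6]{BKW}, and it yields the simplest earlier proof of the second criterion that we know. For an integral algebra, they confine all variables to the ends of one $a$-edge. With the help of a second atom $b$, they then define the not-all-equal relation on these two points by
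\[
\exists w\, \big( (a \cup \id)(x,w) \wedge (b \cup \id)(y,w) \wedge z \neq w \big).
\]
Their Proposition~A.6 does not assume normality. It does not cover the first criterion, where the algebra may be non-integral and may have no suitable symmetric atom (Example~\ref{ex:star}).

We show that the two criteria have a common cause. With three or more classes, the first criterion is graph colouring. In all remaining cases, some relation of $\mathfrak B$ is a triangle-free graph that contains a path $u,o,v$. In such a graph the vertex $o$ and its neighbours induce a star, and every walk from $u$ to $v$ in this star visits $o$. If we read ``equal to $o$'' as ``true'', then such a walk is a clause.

This observation gives a reduction from SAT (Lemma~\ref{lem:star}), and each criterion follows from it in a few lines. No polymorphisms occur. Compared with the reduction in~\cite{BKW}, which is also short, ours needs no integrality, no second atom, and no auxiliary witnesses: a satisfying assignment is realised on the three points $u,o,v$. Nor does the graph have to be an atom, and so one argument serves for both criteria. The only results that we use without proof are the NP-hardness of SAT~\cite{Cook} and of $m$-colourability for each fixed $m \geq 3$ (see~\cite{GJ}).

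Several ingredients are known. The reflexive closure of the triangle-free relation is already used in both proofs in~\cite{BK}, and~\cite{BKW} uses it to tie all variables to shared anchor nodes. Taking one node for each occurrence of a literal, with conflicts between complementary occurrences, is the device in Karp's reduction for the clique problem~\cite{Karp}.

Sections~\ref{sect:nsp} and~\ref{sect:normal} contain the standard background, and Section~\ref{sect:red} contains the reduction.

\section{The Network Satisfaction Problem}
\label{sect:nsp}

We keep the notation of~\cite{BK}; see~\cite{Maddux} for the general theory. All relation algebras in this article are representable, so their axioms are not needed.

\begin{definition}
A \emph{representation} of a relation algebra $\mathbf A = (A;\cup,\bar{\ },0,1,\id,{}^\smile,\circ)$ is a structure $\mathfrak B$ with domain $B$ and pairwise distinct relations $a^{\mathfrak B} \subseteq B^2$, for $a \in A$, such that
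\begin{itemize}
\item $0^{\mathfrak B}$ is empty, $\id^{\mathfrak B}$ is equality, and $1^{\mathfrak B}$ is an equivalence relation on $B$;
\item the map $a \mapsto a^{\mathfrak B}$ takes $\cup$, $\bar{\ }$, ${}^\smile$, and $\circ$ to union, complement in $1^{\mathfrak B}$, converse, and composition of relations.
\end{itemize}
\end{definition}

We write $\cap$ and $\subseteq$ for the Boolean meet and order of $\mathbf A$. An \emph{atom} is a minimal non-zero element; thus an atom that meets an element is contained in it. An element $a$ is \emph{symmetric} if $a^\smile = a$, and $\mathbf A$ is \emph{integral} if $\id$ is an atom. An equivalence relation on $B$ is \emph{non-trivial} if it is neither equality nor $B^2$.

\begin{definition}
An \emph{$\mathbf A$-network} $(V;f)$ consists of a finite set $V$ of nodes and a labelling $f \colon V^2 \to A$. A \emph{solution} in a representation $\mathfrak B$ is a map $s \colon V \to B$ with $(s(x),s(y)) \in f(x,y)^{\mathfrak B}$ for all $x,y \in V$. For finite $\mathbf A$, the \emph{network satisfaction problem} $\Nsp(\mathbf A)$ asks whether a given $\mathbf A$-network has a solution in some representation of $\mathbf A$.
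\end{definition}

We describe a network by listing constraints $a(x,y)$ with $a \in A$. The label of a pair is the meet of all elements imposed on it, and is $1$ if there are none.

\section{Normal Representations and Constraint Satisfaction}
\label{sect:normal}

\begin{definition}[see~\cite{Hirsch}]
A network $(V;f)$ is \emph{atomic} if all its labels are atoms and if $f(x,x) \subseteq \id$ and $f(x,z) \subseteq f(x,y) \circ f(y,z)$ for all $x,y,z \in V$. A representation $\mathfrak B$ is \emph{normal} if it is
\begin{itemize}
\item \emph{square}: $1^{\mathfrak B} = B^2$;
\item \emph{fully universal}: all atomic networks have solutions in $\mathfrak B$;\footnote{The condition $f(x,x) \subseteq \id$ is not listed in~\cite{BK}. Including it can only weaken the assumption of full universality.} and
\item \emph{homogeneous}: isomorphisms between finite substructures extend to automorphisms.
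\end{itemize}
\end{definition}

The \emph{constraint satisfaction problem} $\Csp(\mathfrak B)$ asks whether a given finite list of constraints $a(x,y)$ can be satisfied in $\mathfrak B$. Every network is such a list. Conversely, if $\mathfrak B$ is square, then a list has the same solutions in $\mathfrak B$ as the network that it describes. We include the proof of the following standard fact.

\begin{proposition}[see~\cite{Bod}]\label{prop:np}
If $\mathfrak B$ is a normal representation of a finite relation algebra $\mathbf A$, then $\Nsp(\mathbf A)$ and $\Csp(\mathfrak B)$ coincide up to this translation, and both are in NP.
\end{proposition}

\begin{proof}
Suppose that $(V;f)$ has a solution $s$ in some representation. Let $g(x,y) \subseteq f(x,y)$ be the atom that holds on $(s(x),s(y))$. Then $g(x,x)$ meets $\id$ and $g(x,z)$ meets $g(x,y) \circ g(y,z)$, so $(V;g)$ is atomic. Conversely, every atomic network $(V;g)$ with $g(x,y) \subseteq f(x,y)$ for all $x,y$ has a solution in $\mathfrak B$, which also solves $(V;f)$. Hence both problems ask whether such a $g$ exists, and $g$ can be guessed and checked in polynomial time.
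\qed\end{proof}

\section{The Reduction from SAT}
\label{sect:red}

\begin{lemma}\label{lem:star}
Let $\mathbf A$ be a finite relation algebra with a representation $\mathfrak B$, and let $a \in A$ be symmetric with
\[
a \cap (a \circ a) = 0 \qquad\text{and}\qquad a \circ a \not\subseteq \id .
\]
Then $\Nsp(\mathbf A)$ and $\Csp(\mathfrak B)$ are NP-hard.
\end{lemma}

In any representation, $a$ is the edge relation of an undirected graph. The first condition says that this graph has no loops and no triangles, and the second says that some vertex has two distinct neighbours. We write $x \sim y$ (``adjacent''), $x \simeq y$ (``adjacent or equal''), and $x \neq y$ for the constraints given by $a$, $a \cup \id$, and $\overline{\id}$.

\begin{proof}[of Lemma~\ref{lem:star}]
Given a formula $\varphi$ in conjunctive normal form, we build a network in polynomial time. It has three nodes $u,o,v$ and one node for each occurrence of a literal in $\varphi$. The constraints are:
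\begin{enumerate}[label=(\arabic*)]
\item $u \sim o \sim v$ and $u \neq v$;
\item $p \simeq o$ for every occurrence $p$;
\item $p \sim q$ whenever $p$ and $q$ are occurrences of complementary literals;
\item $u \simeq p_1 \simeq \dots \simeq p_k \simeq v$ for every clause, where $p_1,\dots,p_k$ are its occurrences.
\end{enumerate}
Let $\mathfrak C$ be an arbitrary representation of $\mathbf A$. It suffices to show that the network has a solution in $\mathfrak C$ if and only if $\varphi$ is satisfiable.

Let $s$ be a solution in $\mathfrak C$, and mark the occurrences $p$ with $s(p)=s(o)$. There are no loops, so by~(3) no two marked occurrences are complementary. Hence some truth assignment makes all of them true. Suppose that a clause has no marked occurrence. By~(1) and~(2), the points $s(u),s(p_1),\dots,s(p_k),s(v)$ are then all neighbours of $s(o)$. There are no triangles, so no two of these points are adjacent, and by~(4) they are all equal. This contradicts $s(u) \neq s(v)$. Thus the assignment satisfies $\varphi$.

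Conversely, fix an assignment that satisfies $\varphi$. Send $o$ to a vertex $o'$ with two distinct neighbours $u',v'$, and send $u$ to $u'$ and $v$ to $v'$. Send every true occurrence to $o'$. Send a false occurrence to $u'$ if it precedes the first true occurrence of its clause, and to $v'$ otherwise. The three points lie in one class of $1^{\mathfrak C}$, so the labels $1$ are respected, and~(1) and~(2) hold. Of two complementary occurrences exactly one goes to $o'$, which gives~(3). In each clause, the first true occurrence separates the nodes sent to $u'$ from those sent to $v'$, which gives~(4).
\qed\end{proof}

\section{Equivalence Relations with Finitely Many Classes}
\label{sect:fin}

A non-trivial equivalence relation on $B$ has at least two classes and forces $|B|>2$. The following theorem therefore contains~\cite[Theorem~23]{BK}.

\begin{theorem}\label{thm:fin}
Let $\mathfrak B$ be a square representation of a finite relation algebra $\mathbf A$ with $|B|>2$. Let $e \in A$ be such that $e^{\mathfrak B}$ is an equivalence relation on $B$ with $m$ classes, where $2 \leq m < \infty$. Then $\Csp(\mathfrak B)$ is NP-hard. If $\mathfrak B$ is normal, then $\Csp(\mathfrak B)$ and $\Nsp(\mathbf A)$ are NP-complete.
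\end{theorem}

\begin{proof}
Put $a := \bar e$, so that $a^{\mathfrak B}$ is a complete $m$-partite graph. A finite graph maps homomorphically to it if and only if it is $m$-colourable, and this proves hardness for $m \geq 3$. If $m=2$, then $a^{\mathfrak B}$ has no loops and no triangles. As $|B|>2$, one class contains two points, and both are neighbours of any point in the other class. So Lemma~\ref{lem:star} applies. The last assertion follows from Proposition~\ref{prop:np}.
\qed\end{proof}

\begin{remark}
The introduction of~\cite{BK} phrases this criterion for equivalence relations preserved by $\Aut(\mathfrak B)$. For normal $\mathfrak B$ this makes no difference. Indeed, for $c \in A$ the statements $c(y,x)$, $c(x,x)$, and $c(y,y)$ say that $(x,y)$ lies in $c^\smile$, $(c \cap \id) \circ 1$, and $1 \circ (c \cap \id)$, respectively. Two pairs in the same atom are therefore related by an isomorphism of substructures, and hence by an automorphism. So every binary relation preserved by $\Aut(\mathfrak B)$ is a union of atoms.
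\end{remark}

\section{Only Trivial Equivalence Relations}
\label{sect:prim}

The group $\Aut(\mathfrak B)$ is \emph{primitive} if it preserves no non-trivial equivalence relation on $B$. In that case no relation of $\mathfrak B$ is a non-trivial equivalence relation, so the following theorem contains~\cite[Theorem~29]{BK}.

\begin{theorem}\label{thm:prim}
Let $\mathfrak B$ be a representation of a finite relation algebra $\mathbf A$ such that $|B|>2$ and no relation of $\mathfrak B$ is a non-trivial equivalence relation. Suppose that $\mathbf A$ has a symmetric atom $a$ with $a \not\subseteq a \circ a$. Then $\Csp(\mathfrak B)$ and $\Nsp(\mathbf A)$ are NP-hard. If $\mathfrak B$ is normal, then they are NP-complete.
\end{theorem}

\begin{proof}
Since $a$ is an atom, $a \cap (a \circ a) = 0$. If $a \circ a \subseteq \id$, then $a^{\mathfrak B}$ is a non-empty matching, so $(a \cup \id)^{\mathfrak B}$ is an equivalence relation whose largest classes have exactly two elements. It is non-trivial because $|B|>2$, a contradiction. So Lemma~\ref{lem:star} applies. The last assertion follows from Proposition~\ref{prop:np}.
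\qed\end{proof}

\section{Examples}
\label{sect:ex}

For a representable algebra, the hypothesis of Lemma~\ref{lem:star} can be read off from a single product.

\begin{example}[Relation Algebras $\#13$ and $\#17$]
These two representable algebras from~\cite{AM} are the examples treated in~\cite{BK}, where it is noted that their hardness also follows from~\cite{BMPP}. Both have the symmetric atoms $\id$, $a$, and $b$. In $\#13$ we have $b \circ b = \id \cup\, a$, so the lemma applies to $b$. In $\#17$ we have $a \circ a = \id \cup\, b$, so it applies to $a$. In the normal representations, the corresponding graphs are the complete bipartite graph with two countably infinite parts and the triangle-free Henson graph.
\end{example}

The next example shows why the lemma allows arbitrary symmetric elements and non-integral algebras.

\begin{example}[The Infinite Star]\label{ex:star}
Let $C$ be countably infinite, let $o \notin C$, and put $B := C \cup \{o\}$. The binary relations on $B$ that are preserved by all permutations fixing $o$ form a relation algebra with the five atoms
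\[
\{(o,o)\}, \qquad \Delta := \{(c,c) \mid c \in C\}, \qquad C^2 \setminus \Delta, \qquad r := \{o\} \times C, \qquad r^\smile .
\]
Its representation on $B$ is square and homogeneous. It is also fully universal. Given an atomic network $(V;f)$, send the nodes $x$ with $f(x,x) = \{(o,o)\}$ to $o$. On the other nodes, $f(x,y) = \Delta$ defines an equivalence relation, and we send its classes to distinct points of $C$.

Theorem~\ref{thm:fin} applies to the equivalence relation with the classes $\{o\}$ and $C$, and its proof uses the star $r \cup r^\smile$. On the other hand, the algebra is not integral, and each of its symmetric atoms $a$ satisfies $a \subseteq a \circ a$. It is thus outside the scope of~\cite[Proposition~A.6]{BKW}.
\end{example}

\section{Conclusion and Future Work}

Both criteria of~\cite{BK} follow from graph colouring and one reduction from SAT. The reduction works in all representations at once, so it proves NP-hardness of $\Nsp(\mathbf A)$ for every finite representable $\mathbf A$ with a symmetric element $a$ such that $a \cap (a \circ a) = 0$ and $a \circ a \not\subseteq \id$.

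The lemma says nothing about matchings, that is, about the case $a \circ a \subseteq \id$. Here the answer depends on the rest of the algebra. Disequality on two points is a matching, and binary constraints on two points reduce to 2-SAT. Other matchings do cause hardness~\cite[Proposition~3.2]{BKW}. It would be interesting to find an equally short reduction that covers those matchings together with Lemma~\ref{lem:star}.

\end{document}
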